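# Overlaps Between Oriented Matroids and the Number of Low-Rank Sign Matrices

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove that the number of sign configurations of rank-$k$ matrices $UV$ is at most the number available for a fixed generic $U$ times the number available for a fixed generic $V$. For fixed $k$, we determine the number of configurations up to a factor exponential in the *smaller* dimension. We also measure how much realizable oriented matroids overlap, and find the sharp threshold on the number of columns beyond which the overlaps are negligible.

## 1 Introduction

Low-rank collaborative prediction describes each of $n$ users by a vector $u_i\in\mathbb R^k$, each of $m$ items by a vector $v_a\in\mathbb R^k$, and predicts the rating $\operatorname{sign}(u_i\cdot v_a)$. Let $f(n,m,k)$ be the number of matrices in $\{\pm\}^{n\times m}$ that can be predicted in this way. We require all the products to be nonzero. Rounding zeros to $+$ instead, as in [1], can be simulated with one extra dimension.

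Suppose first that the matrix $U$ of user vectors is known. The possible columns then form the set
$$M(U)=\{\operatorname{sign}(Uv):v\in\mathbb R^k\}\cap\{\pm\}^n$$
of *topes* of the oriented matroid realized by $U$ [2]. They correspond to the cells cut out by the hyperplanes $u_i^\perp$. For rows in general position, their number is [3]
$$T(n,k)=2\sum_{i=0}^{k-1}\binom{n-1}{i}\le 2n^{k-1}.$$

Now suppose that $U$ is unknown. Let $\mathcal R$ be the family of all sets $M(U)$ with $U$ in general position, and write $R=|\mathcal R|$ and $T=T(n,k)$. Any factorization can be perturbed into general position, so
$$f(n,m,k)\le R\,T^m. \tag{1}$$
This is the argument of Srebro and Jaakkola [1], who note that it overcounts, since different oriented matroids can share many topes.

We ask how many oriented matroids $m$ items can really tell apart. That is, we study the *effective number of oriented matroids*
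$$R_m=f(n,m,k)/T^m\le R .$$
Its logarithm is the complexity added by not knowing the users. Figure 1 summarizes the answer.

| number of items | effective number $R_m$ |
|---|---|
| $m\le n^{k-1}$ | $m^{(k-1)n}e^{O(n)}$ |
| $n^{k-1}\le m\le(\frac12-\gamma)T\log n$ | $Re^{-O(n)}$, but $o(R)$ |
| $m\ge(\frac12+\gamma)T\log n$ | $(1-o(1))R$ |

Figure 1: The three regimes, for fixed $k\ge2$ and $\gamma>0$. Logarithms are natural.

**Prior Work** The later version [4] of [1] avoids oriented matroids and applies Warren's theorem [5] directly, as did Alon, Frankl and Rödl [6]. See also [7], and [8] for general lower bounds of the same type. For fixed $k$ and $m\ge n$, Warren's theorem and the insertion of rows and columns one at a time give
$$\log f(n,m,k)=(k-1)(n+m)\log n+O(m).$$
Goodman and Pollack [9] and Alon [10] showed that $\log R=\Theta(n\log n)$. The error $O(m)$ therefore hides $\log R_m$ completely once $m\ge n\log n$. We replace it by $O(n)$ for all $m$. We know of no earlier estimates of $R_m$ in this range, or of the covering numbers and threshold given below.

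Our upper bound uses the count of critical points due to Catanese, Hoşten, Khetan and Sturmfels [11]. Dividing by a positive quadric, so that every real region contains a critical point, is a device used in [12, 13]. Our lower bounds study the effect of moving one point of a random configuration, which was considered for planar order types in [14].

## 2 The Effective Number of Oriented Matroids

Fixing a generic $U$ leaves $T(n,k)^m$ configurations, and fixing a generic $V$ leaves $T(m,k)^n$. Freeing both never yields more than the product.

**Theorem 1.** *For all positive integers $n,m,k$,*
$$f(n,m,k)\le T(n,k)^m\,T(m,k)^n .$$

Substituting this in the union bound of [1] gives a generalization bound with one linear classification term for each user and each item. For any target matrix, with probability at least $1-\delta$ over a uniformly chosen set $S$ of entries, the true error of every rank-$k$ predictor exceeds its observed error by at most
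$$\sqrt{\frac{m\log T(n,k)+n\log T(m,k)-\log\delta}{2|S|}}.$$

The better of Theorem 1 and (1) is always tight up to a factor $e^{O(n)}$, however many columns there are. From here on, implied constants and the positive constants $c,C$ depend only on $k$.

**Theorem 2.** *For $n>k\ge2$ and every $m\ge1$,*
$$f(n,m,k)=T(n,k)^m\cdot\min(m,n^{k-1})^{(k-1)n}\cdot e^{O(n)} .$$

We can also measure the overlaps directly. The quantity $|M\setminus M'|/T$ is a metric on $\mathcal R$. Let $N(\epsilon)$ be the least size of a subfamily that has a member within distance $\epsilon$ of every $M\in\mathcal R$.

**Theorem 3.** *For fixed $k\ge3$, large $n$, and $n^{2-k}\le\epsilon\le(\log n)^{-2k}$,*
$$\log N(\epsilon)=(k-1)\,n\log\frac n\epsilon+O(n\log\log n).$$
*The upper bound holds for all $0<\epsilon<1$.*

For example, there are $n^{(4+o(1))n}$ tope sets in rank three. Some $n^{(2+o(1))n}$ of them suffice to match every other one in 99% of its topes.

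Finally, we find when (1) becomes asymptotically exact.

**Theorem 4.** *For $n>k\ge2$ and $m\ge1$, with $q=(1-2/T)^m$,*
$$\exp\left(-2^{k-1}q\log R\right)\le\frac{R_m}{R}\le\frac{6k}{nq}.$$
*Hence, for fixed $k$ and $n\to\infty$, we have $R_m/R\to0$ if $2m/T-\log n\to-\infty$, and $R_m/R\to1$ if $2m/T-\log n-\log\log n\to\infty$.*

The threshold $\frac12T\log n$ is smaller, by a factor of $k-1$, than the number of random draws needed to see every tope up to sign.

**Preliminaries** Write $d=k-1$. Take any $\mathcal P\subseteq\mathcal R$, choose $M\in\mathcal P$ uniformly, and draw the $m$ columns of a matrix $Y$ independently and uniformly from $M$. Let $\nu(Y)$ be the number of members of $\mathcal P$ containing all these columns. Counting each pair $(M,Y)$ with weight $1/\nu(Y)$ gives
$$R_m\ge|\mathcal P|\;\mathbb E\,\frac1{\nu(Y)},\qquad\text{with equality if }\mathcal P=\mathcal R. \tag{2}$$

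Let $U$ be in general position. For a set $A$ of $d$ rows, let $\pm w_A$ be the unit vectors orthogonal to them. The *cocircuit* $z_A$ is the pair of sign vectors $\pm\operatorname{sign}(Uw_A)$, restricted to the rows outside $A$. The following fact is standard.

**Lemma 5.** *A sign vector on the rows outside $A$ has all its $2^d$ completions in $M(U)$ if and only if it belongs to $z_A$. Every tope is such a completion for some $A$.*

*Proof.* Perturbing $\pm w_A$ gives all completions of $z_A$. Conversely, take vectors realizing all completions of some sign vector. Forming convex combinations, one row of $A$ at a time, produces a vector orthogonal to the rows in $A$ with the same signs outside $A$. This vector is a nonzero multiple of $w_A$. Lastly, the closure of a cell is a pointed cone, and its extreme rays have the form $\pm w_A$. □

Thus $M(U)$ and its cocircuits determine each other, and both are determined by the signs of the $k\times k$ minors of $U$. Warren's theorem [5] says that $L\ge p$ polynomials of degree at most $k$ in $p$ variables have at most $(4ekL/p)^p$ sign patterns without zeros. Perturb and scale the rows to have first coordinate $\pm1$, and take $L=\binom nk$ and $p=dn$. We obtain
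$$R\le n^{d^2n}e^{O(n)}. \tag{3}$$

## 3 A Product Bound for Sign Configurations

We cannot afford to lose even a constant factor per column. We therefore give each row and each column its own projective space, and use the following result.

**Lemma 6** ([11, Theorem 4 and Corollary 5]). *Consider a product of copies of $\mathbb{CP}^{k-1}$, with hyperplane classes $h_1,\dots,h_p$. Let $F_1,\dots,F_L$ be multihomogeneous forms whose zero sets are smooth and meet transversally. Let $D_j=\sum_l(\deg_lF_j)h_l$, and suppose that every $h_l$ occurs in $\sum_j D_j$. Suppose that $\Phi=\prod_jF_j^{\alpha_j}$, with nonzero integers $\alpha_j$, has degree zero in each factor. Then the number of critical points of $\Phi$ outside these zero sets, counted with multiplicity, is the coefficient of $\prod_lh_l^{k-1}$ in*
$$\prod_l(1-h_l)^k\Big/\prod_j(1-D_j).$$

In [11] the forms are irreducible. Our only reducible forms will be quadrics on $\mathbb{CP}^1$. Splitting them does not change the formula, since $(1-h)^2\equiv1-2h$ modulo $h^2$.

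**Lemma 7.** *Let $2\le k<n\le m$, and set $T(\cdot,l)=0$ for $l\le0$. Then*
$$f(n,m,k)\le\sum_W\ \prod_{i=k+1}^nT(m,k-W_{i+})\prod_{a=1}^mT(n,k-W_{+a}),$$
*where $W$ ranges over the $(n-k)\times m$ matrices of nonnegative integers, with row sums $W_{i+}$ and column sums $W_{+a}$.*

*Proof.* For each sign configuration, fix a factorization in which $u_1,\dots,u_k$ is the standard basis. The entry $F_{ia}=u_i\cdot v_a$ is then a linear form in $v_a$ for $i\le k$, and a bilinear form in $(u_i,v_a)$ for $i>k$. Choose positive definite quadratic forms $Q_i(u_i)$ for $i>k$, and $Q'_a(v_a)$ for all $a$.

Perturb each form within the real forms of its multidegree, so slightly that the signs at the fixed factorizations and the positive definiteness are preserved. These linear systems have no base points. By Bertini's theorem, a generic perturbation makes the complex zero sets smooth and transversal. Put
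$$\Phi=\prod_{i,a}F_{ia}^2\Big/\Big(\prod_{i>k}Q_i^{\,m}\prod_a(Q'_a)^{n}\Big).$$
This is a smooth nonnegative function on the compact manifold $(\mathbb{RP}^{k-1})^{n-k+m}$. Each component of $\{\Phi>0\}$ contains a local maximum, which is also a complex critical point. The corresponding product of spheres is a cover of degree $2^{n-k+m}$, so each component accounts for at most that many sign configurations. By Lemma 6, $f(n,m,k)$ is at most $2^{n-k+m}$ times the coefficient of $\prod x_i^{k-1}\prod y_a^{k-1}$ in
$$\prod_{i>k}\frac{(1-x_i)^k}{1-2x_i}\ \prod_a\frac{(1-y_a)^k}{(1-2y_a)(1-y_a)^k}\ \prod_{i>k,\,a}\frac1{1-x_i-y_a}.$$

Substitute $x=s/(1+s)$ and $y=t/(1+t)$. Changing variables in a residue gives
$$[x^{k-1}]\,(1-x)^kG(x)=[s^{k-1}]\,(1+s)^{-2}\,G\!\left(\frac s{1+s}\right),$$
and we have
$$\frac1{1-x}=1+s,\qquad\frac1{1-2x}=\frac{1+s}{1-s},\qquad\frac1{1-x-y}=\frac{(1+s)(1+t)}{1-st}.$$
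The bound becomes the coefficient of $\prod s_i^{k-1}\prod t_a^{k-1}$ in
$$\prod_{i>k}\frac{2(1+s_i)^{m-1}}{1-s_i}\ \prod_a\frac{2(1+t_a)^{n-1}}{1-t_a}\ \prod_{i>k,\,a}\frac1{1-s_it_a}.$$
Expand the last product, and use $[s^{l-1}]\,2(1+s)^{m-1}/(1-s)=T(m,l)$. □

*Proof of Theorem 1.* By symmetry, assume $n\le m$. If $k=1$ then $f=2^{n+m-1}$, and if $k\ge n$ then $T(n,k)=2^n$. So assume $2\le k<n$.

If $L=l_1+\dots+l_d$ with integers $l_j\ge0$, then
$$T(L,k)\ge\sum_{i\le d}\binom Li\ge\prod_j(1+l_j).$$
Since $1+l\ge2^{l/2}$ for $0\le l\le5$, we get $T(L,k)\ge2^{L/2}$ for $L\le5d$. Thus for $m\le5d$ the claimed bound is at least $2^{nm}$. We may therefore assume $m>5d$, and then $T(m,k)\ge6^d$.

Put $\rho_L=\min(1,d/(L-d))$. Comparing consecutive binomial coefficients gives $T(L,l-1)\le\rho_LT(L,l)$ for $l\le k\le L$. Lemma 7 now yields
$$f(n,m,k)\le T(n,k)^m\,T(m,k)^{n-k}\,(1-\rho_n\rho_m)^{-(n-k)m}.$$
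Since $(n-k)\rho_n\le d$, the logarithm of the last factor is at most
$$\frac{dm\rho_m}{1-\rho_m}=\frac{d^2m}{m-2d}\le\frac53d^2\le k\log T(m,k).\qquad\square$$

## 4 Topes Lost by Moving a Row

For the lower bounds, we show that turning one row through an angle $\theta$ typically destroys an $\Omega(\theta)$ fraction of the topes. This remains true for angles far smaller than the width of a typical cell. We regard cells as subsets of the unit sphere, whose uniform probability measure is $\mu$.

**Lemma 8.** *Let $u,u'$ be unit vectors at angle $\theta$, let $0<t\le\theta\le\pi/2$, and draw $u_1,\dots,u_j$ independently from $\mu$. With probability at least $1-C(tj^d)^{-1/(2d)}$, there are at least $ctj^d$ topes of $(u_1,\dots,u_j,u)$ that are not topes of $(u_1,\dots,u_j,u')$ and whose cells lie in the slab $|u\cdot x|\le t$.*

*Proof.* We may assume that $tj^d$ is large. Write $u(\varphi)=u\cos\varphi+b\sin\varphi$, where $b\perp u$ is the unit vector for which $u(\theta)=u'$. Write the projection of $x$ on the plane of $u$ and $b$ as $r(u\sin\psi-b\cos\psi)$, with $r\ge0$ and $-\pi<\psi\le\pi$. Then
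$$u(\varphi)\cdot x=r\sin(\psi-\varphi).$$
Call a $d$-set $A\subseteq[j]$ *good* if one of the vectors $w=\pm w_A$ has $r(w)\ge1/2$ and $0<\psi(w)<t$. In that case put $\varphi_A=\psi(w)$. Almost surely these angles are distinct.

Except with probability $Ce^{-cj}$, every cell of $(u_1,\dots,u_j)$ has diameter at most $1/3$. Indeed, by compactness there are finitely many caps such that any two points at distance at least $1/3$ are separated by every normal in one of the caps. It suffices that each cap contains some $u_i$. Assume that this holds.

Let $A$ be good. Since $u(\varphi_A)\perp w$, we can write $u(\varphi_A)=\sum_{a\in A}\gamma_au_a$. Among the $2^d$ cells around $w$, choose one on which $\gamma_a\,u_a\cdot x\le0$ for all $a\in A$. On this cell,
$$u(\varphi_A)\cdot x<0\qquad\text{and}\qquad(u-b)\cdot x\ge\tfrac12-\tfrac{\sqrt2}3>0.$$
Hence $-\pi/4<\psi<\varphi_A$ throughout the cell, and the supremum of $\psi$ is $\varphi_A$. In particular, distinct good sets give distinct cells. We have $u'\cdot x<0$ on the whole cell, while the part where $u\cdot x>0$ is nonempty and lies in the slab. That part gives a tope of the required kind.

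It remains to estimate the number $Z$ of good sets. Each $\pm w_A$ is uniformly distributed, so $\mathbb EZ=c_0t\binom jd$ for a constant $c_0>0$. Disjoint sets are good independently.

Suppose that $d\ge2$, and condition on $d-1$ rows of $A$. Then $\pm w_A$ is a uniform direction in the plane orthogonal to these rows. Let $\Pi$ be the projection on that plane. Goodness requires $u\cdot w$ and $u(t)\cdot w$ to have opposite signs, so its conditional probability $p$ satisfies
$$p\le\frac{\angle(\Pi u,\Pi u(t))}\pi\le\min\left(1,\frac t{|\Pi u|}\right).$$
The plane is uniformly random, so $\Pr(|\Pi u|\le s)\le Cs^2$. Integrating gives $\mathbb Ep^2\le Ct^2\log(4/t)$. Two distinct intersecting sets are good independently given their common rows. By Jensen's inequality, both are good with probability at most $\mathbb Ep^2$.

Only an $O(1/j)$ fraction of the pairs of sets intersect. Using $j^{-d}\le t\le\pi/2$, we conclude that
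$$\frac{\operatorname{Var}Z}{(\mathbb EZ)^2}\le\frac C{tj^d}+\frac{C\log(4/t)}j=O\left((tj^d)^{-1/(2d)}\right).$$
For $d=1$ the second term is not needed. Chebyshev's inequality completes the proof. □

*Proof of Theorem 2.* The upper bound follows from Theorem 1, (1) and (3). Every configuration can be extended by a column in at least $T$ ways, so $R_m$ is nondecreasing. Since $T=\Theta(n^d)$, it suffices to prove the lower bound for $m\le T$.

Draw the rows of $U$ independently from $\mu$, and draw the columns of $Y$ independently and uniformly from $M(U)$. Let $\Gamma$ record the coordinate orthant of each row. Since $H(Y\mid U)=m\log T$ and $H(Y)\le\log f(n,m,k)$,
$$\log R_m\ge I(U;Y)\ge\sum_{i=1}^nI(u_i;Y,\Gamma\mid u_1,\dots,u_{i-1})-kn\log2. \tag{4}$$

Let $K_i$ be the set of unit vectors $u'$ in the orthant of $u_i$ such that every column of $Y$, restricted to the first $i$ rows, is a tope of $(u_1,\dots,u_{i-1},u')$. This set is determined by $Y$, $\Gamma$ and the earlier rows, and it contains $u_i$. A distribution supported on $K_i$ has relative entropy at least $-\log\mu(K_i)$ with respect to $\mu$. By Jensen's inequality, the $i$th term of the sum is therefore at least $-\log\mathbb E\mu(K_i)$.

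Let $g=2d(d+1)$ and $i\ge2g$. Form $g$ disjoint groups of $j=\lfloor(i-1)/g\rfloor\ge i/(2g)$ earlier rows, and put $\lambda=mj^d/T\le j^d$. Fix $u_i$, and fix $u'$ in the same orthant, at angle $\theta\le\pi/2$ from it. Apply Lemma 8 with $t=\theta$ to each group. The groups are independent, so all of them fail with probability $O((\theta j^d)^{-d-1})$.

If some group succeeds, its lost topes extend to at least $c\theta j^d$ distinct topes of $U$. For $u'$ to lie in $K_i$, all $m$ columns must avoid these. Thus
$$\Pr(u'\in K_i\mid u_i)\le O\left((\theta j^d)^{-d-1}\right)+e^{-c\theta\lambda}=O\left((\theta\lambda)^{-d-1}\right).$$
Under $\mu$ the angle $\theta$ has density $O(\theta^{d-1})$, so
$$\mathbb E\mu(K_i)\le C\int_0^\infty\min\left(1,(\theta\lambda)^{-d-1}\right)\theta^{d-1}\,\mathrm d\theta=O(\lambda^{-d}).$$

The $i$th term in (4) is thus at least $d\log\left(m(i/n)^d\right)-O(1)$. This also holds for $i<2g$, because $m\le2n^d$ and mutual information is nonnegative. Summing, and using $n!\ge(n/e)^n$, we get $\log R_m\ge dn\log m-O(n)$. □

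## 5 Covering Numbers of Realizable Oriented Matroids

*Proof of Theorem 3.* For the upper bound we separate a packing by random samples, in the manner of Dudley [15]. Let $\mathcal P\subseteq\mathcal R$ be a maximal family with pairwise distances greater than $\epsilon$, so that $N(\epsilon)\le|\mathcal P|$. Take $m=\lceil\epsilon^{-1}\log R\rceil$ in (2). Then $\mathbb E\nu(Y)\le1+R(1-\epsilon)^m\le2$. Jensen's inequality, Theorem 1 and (3) give
$$|\mathcal P|\le2R_m\le2T(m,k)^n\le\left(\frac{Cn\log n}\epsilon\right)^{dn}.$$

For the lower bound, put
$$\ell=\log n,\qquad t=\epsilon\ell^{2k}/n,\qquad j=\lceil n/\ell^2\rceil.$$
Then $n^{-d}\le t\le1/n$ and $tj^d\ge\epsilon n^{d-1}\ell^2\ge\ell^2$. For large $n$, the failure probability in Lemma 8 is therefore at most $1/e$.

Set aside $\lceil d^2\ell\rceil$ groups of $j$ rows, and call these $O(n/\ell)$ rows *anchors*. Draw all rows of $U$ independently from $\mu$. Obtain $U'$ by keeping the anchors and redrawing the other rows.

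Call a redrawn row $i$ *quiet* if $u_i$ and $u_i'$ lie in the same orthant, but the conclusion of Lemma 8 fails for this pair with every group. Treating angles less than $t$ separately, a row is quiet with probability at most $O(t^d)+n^{-d^2}\le C_1t^d$. Given the anchors, the rows are quiet independently, with a common probability $p$.

Call $U$ *regular* if $p\le4C_1t^d$ and no unit vector lies in more than $\ell$ of the slabs $|u_i\cdot x|\le1/n$. The first condition has probability at least $3/4$, by Markov's inequality. For the second, take a $1/n$-net of the sphere, of size $O(n^d)$. A given net point lies in more than $\ell$ of the doubled slabs with probability at most $(C/\ell)^\ell$. By a union bound, $U$ is regular with probability at least $1/2$ for large $n$.

Label each matrix by the orthants of its rows and by a nearest member of a fixed optimal $\epsilon$-cover. Given the anchors, $U$ and $U'$ are independent and identically distributed. The Cauchy–Schwarz inequality gives
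$$\Pr(U,U'\text{ are regular and have the same label})\ge\frac1{4\cdot2^{kn}N(\epsilon)}. \tag{5}$$

On this event, $|M(U)\setminus M(U')|\le2\epsilon T$. Each redrawn row that is not quiet supplies $ctj^d$ topes of this difference, with cells inside its slab. By regularity, no tope is supplied by more than $\ell$ rows. The number of such rows is therefore at most $2\epsilon T\ell/(ctj^d)=O(n/\ell)$.

So $n-O(n/\ell)$ rows are quiet. Since $\log(1/t)=O(\ell)$, the probability in (5) is at most
$$2^n(4C_1t^d)^{n-O(n/\ell)}=t^{dn}e^{O(n)}.$$
It follows that $\log N(\epsilon)\ge dn\log(1/t)-O(n)=dn\log(n/\epsilon)-O(n\log\log n)$. □

## 6 The Threshold for Negligible Overlap

The threshold comes from realizable *mutations*, which change the sign of a single minor. This notion is classical [2]. We prove the form that we need.

**Lemma 9.** *Let $n>k\ge2$ and $M\in\mathcal R$. There are at least $n/k$ members $M'\in\mathcal R$ for which $M\setminus M'$ is a single pair $\pm\tau$, with a different pair for each $M'$.*

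*Proof.* Let $M=M(U)$, and fix a row $i$. The hyperplanes $w_A^\perp$ with $i\notin A$ are distinct, and moving $u_i$ within its region of their complement does not change $M$. Choose a point $u^*$ on the boundary of this region that lies on only one of them, say $w_A^\perp$. Move $u_i$ to a nearby point $u^-$ inside the region, and then across to a nearby point $u^+$. Let $M'$ be the new tope set.

Only the minor on $B=A\cup\{i\}$ changes sign. Since $n>k$, the cocircuits that change are exactly the $z_{A'}$ with $A'\subset B$. Hence $M'\ne M$. As the two sets have the same size, there is some $\tau\in M\setminus M'$.

Let $K$ be the closed cone defined by the signs of $\tau$ on the rows other than $i$. Some extreme ray $w$ of $K$ has $\tau_iu^-\cdot w>0$, whereas $\tau_iu^+$ is negative on all its extreme rays. Therefore $w=\pm w_A$, and $\tau_iu^*\cdot x\le0$ on $K$. Given $\tau_i$, this determines $w$, and so determines $\tau$ outside $B$.

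Write $u^*=\sum_{a\in A}\gamma_au_a$. No $\gamma_a$ vanishes, as $u^*$ lies on only one of the hyperplanes. Near $w$, the inequality $\tau_iu^*\cdot x\le0$ forces $\tau_a=-\tau_i\operatorname{sign}\gamma_a$ for $a\in A$. Thus $M\setminus M'=\{\pm\tau\}$.

By Lemma 5, $\tau$ must be a completion of each cocircuit that changes. Its closed cell therefore contains all $k$ extreme rays of the cone $\{x:\tau_bu_b\cdot x\ge0\text{ for }b\in B\}$, and so equals that cone. Consequently $\pm\tau$ determines $B$, as the set of facets of its cell. The sets $B$ obtained in this way cover all $n$ rows, so at least $n/k$ of them are distinct. □

*Proof of Theorem 4.* Use (2) with $\mathcal P=\mathcal R$, so that $R_m/R=\mathbb E[1/\nu(Y)]$. Given $M$, the columns of $Y$ miss any particular pair $\pm\tau\in M$ with probability $q$.

For the upper bound, fix $M$, and let $Z$ count the pairs from Lemma 9 that are missed. Then $\nu(Y)\ge1+Z$ and $\mathbb EZ\ge nq/k$. Two pairs are both missed with probability $(1-4/T)^m\le q^2$, so $\operatorname{Var}Z\le\mathbb EZ$. Hence
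$$\mathbb E\,\frac1{\nu(Y)}\le\Pr\left(Z\le\tfrac12\mathbb EZ\right)+\frac2{\mathbb EZ}\le\frac6{\mathbb EZ}\le\frac{6k}{nq}.$$

For the lower bound, note that given $Y$, the set $M$ is uniform among $\nu(Y)$ possibilities. By Jensen's inequality, $R_m/R\ge e^{-H(M\mid Y)}$. We bound this entropy by a chain rule argument like the proof of Shearer's inequality [16].

Say that $Y$ *exposes* $A$ if its columns include, up to sign, all completions of some sign vector on the rows outside $A$. By Lemma 5, $Y$ then determines $z_A$. Given any $M$, the set $A$ is unexposed with probability at most $2^dq$.

Order the $d$-sets, and write $z_{<A}$ for the cocircuits preceding $z_A$. Predict $z_A$ exactly when $A$ is exposed, and by the distribution $\Pr(\cdot\mid z_{<A})$ otherwise. Cross-entropy is at least entropy, so
$$H(z_A\mid z_{<A},Y)\le\mathbb E\left[\mathbf 1_{A\text{ unexposed}}\log\frac1{\Pr(z_A\mid z_{<A})}\right]\le2^dq\,H(z_A\mid z_{<A}).$$
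The second inequality holds because the logarithm is a nonnegative function of $M$ alone. Summing over $A$ gives $H(M\mid Y)\le2^dq\log R$.

For the two limits, use $\log R=O(n\log n)$, together with $q\le e^{-2m/T}$ and, when $m=O(T\log n)$, $q\sim e^{-2m/T}$. □

## 7 Discussion

For fixed rank, not knowing the users costs $(k-1)\log m+O(1)$ per user, which is what each user would cost if the items were known. This remains true until $m$ reaches order $n^{k-1}$, where the cost saturates at that of specifying the whole oriented matroid. In the generalization bound of [4], this refinement affects only constants. Its content is the separate cost of the users, which an error term proportional to $m$ cannot detect.

Theorem 1 holds in every rank, but our lower bounds have constants depending on $k$, and we do not know how tight the product is when $k$ grows. Theorems 3 and 4 each leave a $\log\log n$ term unresolved. In particular, it is open whether the transition in Theorem 4 takes place within a window of $O(T)$ columns.
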